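# Asymptotic Optimality of Adaptive Error Modelling in Large Scale Inverse Problems with Randomly Oriented Model Error

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how accurately a large inverse problem can be solved with a free reduced order model and a limited number of runs of the accurate model, without an adjoint. We assume that the model reduction error is an arbitrary map followed by a uniformly random rotation of the $m$-dimensional data space. We also assume bounded signal and noise levels, and a concentration condition on the reduced posterior, which we verify for two classes of models. As $m\to\infty$, a scalar recursion gives the exact squared error attained by repeatedly re-estimating the mean and variance of the model reduction error. With large batches, each iterate is optimal among all algorithms that use as many rounds and $o(m)$ runs. Outside a non-generic tangency case, the limit of the recursion is optimal among all algorithms with $o(m)$ runs, including every MCMC scheme. A number of runs independent of $m$ reaches this limit to any given tolerance. We deduce a sharp threshold for how crude the reduced model may be. We also show that exact posterior sampling needs a number of runs proportional to $m$ whenever the reduced posterior leaves the error uncertain.

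**Keywords:** enhanced error model, delayed acceptance, reduced order models, query complexity, state evolution, inverse problem

## 1. Introduction

### 1.1. Overview

In many inverse problems one run of the forward model $F$ takes minutes or hours, no adjoint code is available, and a reduced order model (ROM) $F^*$ is far cheaper. The enhanced error model (EEM) of Kaipio and Somersalo (2007) treats the difference $B=F-F^*$ as additional Gaussian noise, independent of the parameters, with statistics estimated over the prior. Cui, Fox and O'Sullivan (2011) estimated these statistics over the posterior instead, within the delayed acceptance scheme of Christen and Fox (2005). They also introduced a local correction of the ROM by the error at the current state. Calvetti et al. (2018) proposed updating the error model repeatedly from the current approximate posterior, and proved convergence for linear Gaussian problems with small error. Schneider and Helin (2026) optimise the mean and covariance within the Gaussian family.

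The EEM appears to discard a great deal. The error is a deterministic function of the parameters, yet only its mean and variance are retained. One might expect an emulator of the error, or a long exact MCMC run, to do better. Fox, Cui and Neumayer (2020) pose the underlying questions: how crude can the ROM be, and how few accurate runs are needed? We know of no earlier result that identifies the best accuracy available to all algorithms and shows that an error model attains it.

We prove such a result when the error has an arbitrary shape but a random orientation in data space. Let $m$ be the number of data. Suppose for a moment that the ROM is exact and that the noise variance is increased by $\tau$. In this reduced problem, let $M(\tau)$ be the posterior variance of the error per datum, and $R(\tau)$ the posterior variance of a quantity of interest. Put

$$\tau_0=M(\infty),\qquad \tau_{k+1}=M(\tau_k),\qquad \tau_*=\lim_k\tau_k. \tag{1}$$

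Under the scaling and concentration conditions of Section 3.2, the following hold as $m\to\infty$.

(a) After $k$ updates with large batches, the adaptive EEM has squared error $R(\tau_k)$, and its posterior spread agrees with its actual error (Theorem 1).

(b) No algorithm with $k$ rounds of runs after seeing the data, and $o(m)$ runs in total, does better. The case $k=0$ shows that the prior-based EEM is optimal among off-line methods (Theorem 2).

(c) No algorithm with $o(m)$ runs, however adaptive, has squared error below $R(\tau_*)$, unless the graph of $M$ touches the diagonal at $\tau_*$ without crossing it (Theorem 2).

(d) If $M(0)>0$, sampling the accurate posterior takes a number of runs proportional to $m$ (Theorem 3).

Thus the attainable accuracy has a plateau, which extends from a bounded number of runs to a small multiple of $m$ runs. The competing algorithms have unlimited computing power and know the shape of the error. The adaptive EEM does not use that knowledge.

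Recursions like (1) are familiar from multiuser detection (Boutros and Caire, 2002; Guo and Verdú, 2005) and approximate message passing (Bayati and Montanari, 2011). The closest optimality theorem is that of Celentano, Montanari and Wu (2020). It concerns first order methods that make a fixed number of products with a random matrix and its transpose, under product priors. Fu et al. (2026) prove optimality of message passing against polynomials of sublinear degree. Our setting has no transpose, but allows nonlinear models, dependent priors, and a number of adaptive runs proportional to $m$.

We borrow two devices: conditioning a random orthogonal matrix on adaptive observations, as in Rangan, Schniter and Fletcher (2019), and changing measure to study adaptive queries, as in Simchowitz, El Alaoui and Recht (2018). The main new step is Lemma 4. It bounds the law of everything an algorithm sees by a mixture of reduced problems, up to a small exponential factor.

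### 1.2. Outline of this paper

Section 2 sets out the model and the class of algorithms. Section 3 presents the adaptive EEM and proves the three theorems. Section 4 verifies the conditions and derives the threshold for the ROM. Section 5 discusses the scope of the results.

## 2. Bayesian inverse problems and computation

### 2.1. Bayesian formulation with a reduced order model

The parameter $X$ has prior $\pi_{\rm pr}$ on a standard Borel space $\mathcal X$, and the data are

$$y=F(X)+e,\qquad F=F^*+B,\qquad B(x)=O\psi(x),\qquad e\sim N(0,\Sigma_e). \tag{2}$$

Here $F^*,\psi:\mathcal X\to\mathbb R^m$ are measurable maps, $O$ is uniformly distributed on the orthogonal group, and $X,O,e$ are independent. The map $\psi$ fixes the size of the error and how it varies with $x$. The rotation says that we have no information about its direction.

Any random error whose law is invariant under rotations of the data space has this form, with $\psi$ random. One example is a centred Gaussian process with independent, identically distributed outputs. The *accurate posterior* is the law of $X$ given $(y,O)$.

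We wish to estimate $h(X)$, where $h$ takes values in a separable Hilbert space with norm $|\cdot|$. A typical choice is the scaled parameter field $h(x)=x/\sqrt m$. All these objects may depend on $m$, and limits are taken as $m\to\infty$.

For vectors of any length we write $\langle u,u'\rangle=u^Tu'/m$ and $\|u\|^2=\langle u,u\rangle$. The density of $N(0,\Gamma)$ is denoted by $\varphi_\Gamma$.

### 2.2. Computation

An *algorithm* knows $\pi_{\rm pr},F^*,\psi,\Sigma_e,h$ and $y$, and has an independent random seed $U$. It learns about $O$ only through *queries*: it chooses $v\in\mathbb R^m$ and receives $Ov$. All other computation is free.

A run of $F$ is one query, and so is a directional derivative of $F$. The class therefore includes delayed acceptance, ensemble methods and emulator-based methods. Products with $O^T$, which an adjoint code would involve, are excluded.

An algorithm has *$k$ rounds* if it makes some off-line queries without looking at $y$, followed by $k$ batches of queries. The vectors in a batch are chosen before any answer in that batch is received.

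By orthonormalising, and adding queries if necessary, we may suppose that the first $j$ queries are the orthonormal columns of a matrix $V$. Their answers are the columns of $G=OV$. The *record* is $T=(U,y,G)$, and $V$ is a function of the record.

**LEMMA 1.** *Suppose that each query is chosen using the earlier answers and information independent of $O$. Then $G$ is a uniformly distributed orthonormal $j$-frame, independent of that information. Given $G$ and that information, $O$ is uniform among orthogonal matrices with $OV=G$.*

**Proof:** Use induction on $j$. Conditionally on the past, $O$ is a uniformly distributed isometry from the orthogonal complement of the columns of $V$ to that of the columns of $G$. Whichever unit vector is queried next, its image is uniform on the unit sphere of the latter space. Conditioning on the image leaves $O$ uniform subject to the new constraint. ■

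Lemma 1 does not apply directly to an algorithm that has seen $y$, because $y$ depends on $O$. Lemma 4 deals with this dependence.

### 2.3. Enhanced error model

For $\tau\ge0$ put $\Gamma_\tau=\Sigma_e+\tau I$, and define

$$\pi^*(dx\mid z,\tau)\propto\varphi_{\Gamma_\tau}\big(z-F^*(x)\big)\,\pi_{\rm pr}(dx).$$

The EEM with error mean $\mu$ and error covariance $\tau I$ is $\pi^*(\cdot\mid y-\mu,\tau)$.

The *reduced problem at level $\tau$* has data $Y_\tau=F^*(X)+Z$, where $Z\sim N(0,\Gamma_\tau)$ is independent of $X$. Its posterior is $\pi^*(\cdot\mid Y_\tau,\tau)$. A *replica* $X'$ is a draw from this posterior, conditionally independent of $X$. At level $\tau=\infty$ there are no data, and $X'$ is an independent draw from the prior. The reduced problem does not involve $O$.

## 3. Optimality of adaptive error modelling

### 3.1. The algorithm

**ALGORITHM 1.** *Adaptive enhanced error model*

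*Fix $L\ge1$ and set $\pi^*_{-1}=\pi_{\rm pr}$. At stage $k=0,1,\dots$:*

*(a) Draw $x_1,\dots,x_{L+1}$ independently from $\pi^*_{k-1}$, and run $F$ at these points.*

*(b) Set $\mu_k=L^{-1}\sum_{l\le L}B(x_l)$ and $\hat\tau_k=\|B(x_{L+1})-\mu_k\|^2$.*

*(c) Set $\pi^*_k=\pi^*(\cdot\mid y-\mu_k,\hat\tau_k)$.*

*The estimate $\hat h_k$ is the average of $h$ over $L$ fresh draws from $\pi_k^*$.*

Stage 0 is the prior-based EEM. The later stages are a batch form of the posterior error model of Cui et al. (2011), with scalar covariance. As in Calvetti et al. (2018), the statistics are taken over the current approximation. For $L=1$ the shift is the error at one point, as in the local correction of Cui et al. (2011).

Producing $\hat h_k$ takes $k$ rounds and $(k+1)(L+1)$ runs. Draws from $\pi_k^*$ need only the ROM, and we take them to be exact.

### 3.2. Regularity conditions

**Condition (a): scaling.** There are constants $\sigma>0$ and $K$, independent of $m$, such that

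$$\sigma^2I\preceq\Sigma_e\preceq KI,\qquad \mathrm E\|F^*(X)\|^2+\mathrm E\|\psi(X)\|^2\le K.$$

**Condition (b): concentration.** There are nondecreasing functions $M,R:[0,\infty]\to[0,\infty)$, continuous on $[0,\infty)$, with the following property. For all $\epsilon>0$ and $\bar\tau<\infty$ there is $\kappa>0$ such that, for all large $m$ and every level $\tau\in[0,\bar\tau]\cup\{\infty\}$,

$$\mathrm P\Big(\big|\,\|\psi(X)-\psi(X')\|^2-2M(\tau)\big|>\epsilon\Big)\le e^{-\kappa m},$$

$$\mathrm P\Big(\big|\,|h(X)-h(X')|^2-2R(\tau)\big|>\epsilon\Big)\le e^{-\kappa m}.$$

Condition (b) concerns only the reduced problem. Since $\|\psi(X)-\psi(X')\|=\|B(X)-B(X')\|$, its first part says that the locally corrected error has an essentially deterministic size.

The sequence (1) is nonincreasing, and $\tau_*$ is the largest fixed point of $M$. Define also

$$\tau_\circ=\sup\{\tau\ge0:M(\tau)>\tau\},\qquad \sup\emptyset=0.$$

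Then $\tau_\circ\le\tau_*$, and $\tau_\circ>0$ if $M(0)>0$.

Equality $\tau_\circ=\tau_*$ is generic. Replacing $\psi$ by $\delta\psi$ replaces $M$ by $\delta^2M$, and $\tau_*(\delta')\le\tau_\circ(\delta)\le\tau_*(\delta)$ whenever $\delta'<\delta$. Hence equality can fail only at the countably many jumps of the monotone function $\delta\mapsto\tau_*(\delta)$.

### 3.3. Comparison with the reduced problem

Conditions (a) and (b) are assumed in Sections 3.3–3.5. Throughout, $D\ge1$ is a truncation radius and $\eta\in(0,1]$ is a mesh size. The letter $C$ denotes constants that may depend on $\sigma,K,D$, but not on $m$, $\eta$ or the number of queries.

**LEMMA 2.** *For all $\epsilon>0$ and $\bar\tau<\infty$ there is $\kappa>0$ such that the following holds for large $m$ and all $\tau\in[0,\bar\tau]\cup\{\infty\}$. If $u$ is a function of $Y_\tau$ and independent randomness, then*

$$\mathrm P\big(\|\psi(X)-u\|^2\le M(\tau)-\epsilon\big)\le e^{-\kappa m}.$$

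*The same holds for $h$, with $R$ in place of $M$.*

**Proof:** We may assume $M(\tau)\ge\epsilon$. Condition on $Y_\tau$ and $u$, and let $p$ be the posterior probability of the event. With probability $p^2$, both $X$ and $X'$ satisfy it.

Given that they do, they are independent and identically distributed, so the mean of $\|\psi(X)-\psi(X')\|^2$ is at most $2M(\tau)-2\epsilon$. By Markov's inequality this squared distance is below $2M(\tau)-\epsilon$ with probability at least $\epsilon/(2M(\infty))$.

Condition (b) now shows that $\mathrm Ep^2$ is exponentially small, and $\mathrm Ep\le(\mathrm Ep^2)^{1/2}$. The proof for $h$ is identical. ■

**LEMMA 3.** *Let $\Gamma\succeq\sigma^2I$ and $4(j+1)\le\eta^2m$. Let $\theta$ be uniform on the sphere $\|\theta\|=1$ in a subspace of codimension $j$. Suppose that $\|r\|\le D$, $\rho,s\in[0,D]$, $\|\Delta\|\le\eta$ and $|\rho-s|\le\eta$. Then*

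$$\mathrm E\,\varphi_\Gamma(r+\Delta-\rho\theta)\le2e^{C\eta m}\varphi_{\Gamma+s^2I}(r).$$

**Proof:** Let $P$ project onto the subspace, let $\xi\sim N(0,I_m)$, and take $\theta=P\xi/\|P\xi\|$. The quantity

$$\|\xi-\theta\|^2=(\|P\xi\|-1)^2+\|(I-P)\xi\|^2$$

is independent of $\theta$. Since $|a-1|\le|a^2-1|$ for $a\ge0$, its mean is at most $2(j+1)/m$. Hence $\|\xi-\theta\|\le\eta$ with probability at least $1/2$, independently of $\theta$.

On that event the points $r+\Delta-\rho\theta$ and $r-s\xi$ have norm at most $C$ and differ by at most $(D+2)\eta$. The values of $\log\varphi_\Gamma$ at these points therefore differ by at most $C\eta m$. Now use $\varphi_{\Gamma+s^2I}(r)=\mathrm E\,\varphi_\Gamma(r-s\xi)$. ■

Consider the first $j$ queries of any algorithm. The part of $\psi(X)$ that they capture, and the part that they miss, are described by

$$c_X=V^T\psi(X),\qquad t=\|\psi(X)-Vc_X\|^2. \tag{3}$$

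Both are functions of $(X,T)$. Let $A_D$ be the event that $\|\psi(X)\|$, $\|y\|$ and $\|y-F^*(X)\|$ are all at most $D$. By Condition (a), $\mathrm P(A_D)\to1$ as $D\to\infty$, uniformly in $m$.

For fixed $c\in\mathbb R^j$ and $s\ge0$, define another law $Q_{c,s}$ for $(X,T)$ by

$$y=F^*(X)+Gc+Z.$$

Here $X\sim\pi_{\rm pr}$, the seed $U$, the uniform frame $G$, and $Z\sim N(0,\Gamma_{s^2})$ are independent. Under $Q_{c,s}$, the vector $y-Gc$ is reduced data at level $s^2$, and the record is a function of these data and independent randomness.

**LEMMA 4.** *Let $4(j+1)\le\eta^2m$. There is a set $\mathcal N$ of at most $(1+2D/\eta)^{j+1}$ pairs $(c,s)$, with $\|c\|\le D$ and $s\in[0,D]$, such that every event $E$ determined by $(X,T)$ satisfies*

$$\mathrm P(E\cap A_D)\le2e^{C\eta m}\sum_{(c,s)\in\mathcal N}Q_{c,s}\Big(E\cap A_D\cap\{\|c_X-c\|\le\eta,\ |\sqrt t-s|\le\eta\}\Big).$$

**Proof:** The joint law of $(X,U,y,O)$ is

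$$\varphi_{\Sigma_e}\big(y-F^*(x)-O\psi(x)\big)\;\pi_{\rm pr}(dx)\,\mathrm P(dU)\,dy\,dO,$$

where $dO$ is the uniform measure. For fixed $(U,y)$, apply Lemma 1 to the measure $dO$. Under this measure $G$ is a uniform frame. Given $G$, the vector $O\psi(x)$ is distributed as $Gc_x+\sqrt t\,\theta$, with $\theta$ uniform on the sphere $\|\theta\|=1$ orthogonal to the columns of $G$.

It follows that, relative to $\pi_{\rm pr}(dx)\,\mathrm P(dU)\,dy\,dG$, the true law of $(X,T)$ has density

$$\mathrm E_\theta\,\varphi_{\Sigma_e}\big(y-F^*(x)-Gc_x-\sqrt t\,\theta\big).$$

Relative to the same measure, $Q_{c,s}$ has density $\varphi_{\Gamma_{s^2}}(y-F^*(x)-Gc)$.

Let $\mathcal N$ be the product of $\eta$-nets of the ball $\{\|c\|\le D\}$ and the interval $[0,D]$. At each point of $A_D$, some $(c,s)\in\mathcal N$ is within $\eta$ of $(c_x,\sqrt t)$ in both components. Apply Lemma 3 with radius $2D$, $r=y-F^*(x)-Gc$ and $\Delta=G(c-c_x)$. It bounds the first density by $2e^{C\eta m}$ times the second. Integrating over $E\cap A_D$ gives the result. ■

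**LEMMA 5.** *Suppose that $\|z\|,\|z'\|,\tau,\tau'\le D$, that $\|z-z'\|\le\eta$, and that $|\tau-\tau'|\le\eta$. Then, on a set of $\pi^*(\cdot\mid z,\tau)$-probability at least $1-e^{-m}$,*

$$\pi^*(dx\mid z,\tau)\le2e^{C\eta m}\,\pi^*(dx\mid z',\tau').$$

**Proof:** Write the two measures as $e^{-\Phi}\pi_{\rm pr}/\mathcal Z$ and $e^{-\Phi'}\pi_{\rm pr}/\mathcal Z'$, where $\Phi,\Phi'$ are the quadratic misfits. By Jensen's inequality and Condition (a), $\mathcal Z,\mathcal Z'\ge e^{-C_1m}$ for a constant $C_1$.

Choose a constant $C_2$ such that $\Phi,\Phi'\ge(C_1+1)m$ outside $S=\{x:\|F^*(x)\|\le C_2\}$. Both measures then give $S$ mass at least $1-e^{-m}$.

On $S$ we have $|\Phi-\Phi'|\le C\eta m$. Consequently $\mathcal Z\ge e^{-C\eta m}(1-e^{-m})\mathcal Z'$, and the inequality holds on $S$. ■

### 3.4. Performance of the algorithm

Define

$$\tau_0^L=(1+1/L)M(\infty),\qquad \tau_{k+1}^L=(1+1/L)M(\tau_k^L).$$

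By continuity, $\tau_k^L\to\tau_k$ as $L\to\infty$ for each $k$.

**THEOREM 1.** *Assume model (2) and Conditions (a) and (b). Fix $k$ and $L$, and let $x',x''$ be independent draws from $\pi_k^*$. Then the following limits hold in probability.*

*(i) $\hat\tau_k\to\tau_k^L$ and $\|B(X)-\mu_k\|^2\to\tau_k^L$.*

*(ii) Both $\|\psi(X)-\psi(x')\|^2$ and $\|\psi(x')-\psi(x'')\|^2$ tend to $2M(\tau_k^L)$. Both $|h(X)-h(x')|^2$ and $|h(x')-h(x'')|^2$ tend to $2R(\tau_k^L)$.*

*(iii) $|\hat h_k-h(X)|^2\to(1+1/L)R(\tau_k^L)$.*

**Proof:** For points $w,w_1,\dots,w_L$ of a Hilbert space, with $\bar w=L^{-1}\sum_l w_l$,

$$|w-\bar w|^2=\frac1L\sum_l|w-w_l|^2-\frac1{2L^2}\sum_{l,l'}|w_l-w_{l'}|^2.$$

If all squared distances between distinct points tend to $2a$, this tends to $(1+1/L)a$. Since $O$ is an isometry, Condition (b) at level $\infty$ gives (i) at stage 0. In the same way, (ii) at stage $k$ gives (iii) at stage $k$ and (i) at stage $k+1$. It remains to show that (i) implies (ii) at a fixed stage.

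Put $\tau=\tau_k^L$, and fix $\epsilon>0$ and $D$. Constants in this proof may also depend on $\tau$.

Let $f(x,z)$ be the probability that one of the four quantities in (ii) misses its limit by more than $\epsilon$, when $X=x$ and $x',x''$ are drawn from $\pi^*(\cdot\mid z,\tau)$. Condition (b) gives $\mathrm Ef(X,Y_\tau)\le4e^{-\kappa m}$. Hence the set $\mathcal B=\{(x,z):f(x,z)>e^{-\kappa m/2}\}$ satisfies

$$\mathrm P\big((X,Y_\tau)\in\mathcal B\big)\le4e^{-\kappa m/2}. \tag{4}$$

Consider the $j=(k+1)(L+1)$ queries made so far. Let $\bar\psi$ be the average of $\psi(x_1),\dots,\psi(x_L)$ at stage $k$, and put $b=V^T\bar\psi$. Then $b$ is a function of the record, $\mu_k=Gb$, and

$$\|B(X)-\mu_k\|^2=t+\|c_X-b\|^2. \tag{5}$$

Let $E_0$ be the event that both quantities in (i) are within $\eta$ of $\tau$. By (i), $\mathrm P(E_0)\to1$. On $E_0\cap A_D$ we have $\|b\|\le D':=D+\sqrt{\tau+1}$. Let $b'$ be a nearest point to $b$ in a fixed $\eta$-net of the ball of radius $D'$, and put $z=y-Gb'$.

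Apply Lemma 4 to $E=E_0\cap\{(X,z)\in\mathcal B\}$, and split each term according to the value of $b'$. The number of triples $(c,s,b')$ is bounded independently of $m$. By (5), a triple contributes only if

$$\big|s^2+\|c-b'\|^2-\tau\big|\le C\eta. \tag{6}$$

Fix such a triple. Under $Q_{c,s}$ the vector

$$y-Gb'-F^*(X)=G(c-b')+Z$$

is independent of $X$, and $G(c-b')$ is uniform on the sphere of radius $\|c-b'\|$. On $A_D$ this vector has norm at most $D+D'$.

On the ball of that radius, Lemma 3 with codimension zero bounds its density by $2e^{C\eta m}$ times the density of $N(0,\Gamma_{s^2+\|c-b'\|^2})$. By (6), the latter density is at most $e^{C\eta m}\varphi_{\Gamma_\tau}$ on the same ball. Together with (4), this gives

$$\mathrm P(E\cap A_D)=O\big(e^{C\eta m-\kappa m/2}\big).$$

On $(E_0\cap A_D)\setminus E$ we have

$$f(X,z)\le e^{-\kappa m/2},\qquad \|z-(y-\mu_k)\|\le\eta,\qquad |\hat\tau_k-\tau|\le\eta.$$

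Apply Lemma 5, with a suitably enlarged radius, to each of the two draws from $\pi_k^*$. The conditional probability that a quantity in (ii) misses its limit by more than $\epsilon$ is at most $4e^{C\eta m-\kappa m/2}+2e^{-m}$.

Choose $\eta$ with $C\eta<\kappa/4$. The upper limit of the failure probability is then at most $\sup_m\mathrm P(A_D^c)$. Letting $D\to\infty$ proves (ii). ■

Part (ii) is a calibration statement. In the limit, the true parameter is as far from a draw as two draws are from each other.

### 3.5. Optimality theorem

**THEOREM 2.** *Assume model (2) and Conditions (a) and (b), and let $\epsilon>0$.*

*(i) For each $k\ge0$ there is $\alpha>0$ such that, for all large $m$, the output $\hat h$ of every algorithm with $k$ rounds and at most $\alpha m$ queries satisfies*

$$\mathrm P\big(|\hat h-h(X)|^2\ge R(\tau_k)-\epsilon\big)\ge1-\epsilon.$$

*(ii) There is $\alpha>0$ such that, for all large $m$, the output of every algorithm with at most $\alpha m$ queries satisfies*

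$$\mathrm P\big(|\hat h-h(X)|^2\ge R(\tau_\circ)-\epsilon\big)\ge1-\epsilon.$$

**Proof:** We may suppose that the stages have deterministic sizes. For (i), pad each of the $k+1$ stages to the full budget, which multiplies $\alpha$ by $k+1$. For (ii), take an empty off-line stage followed by batches of size one.

Let $n$ be the total number of queries. Let $V_i$, $T_i$ and $t_i$ denote the query matrix, the record, and the quantity $t$ of (3) after stage $i$. Write $t_{\rm end}$ for the last value.

We claim that for every $\epsilon'>0$ there is $\alpha>0$ such that, if $n\le\alpha m$ and $m$ is large, then with probability at least $1-\epsilon'$,

$$t_0\ge M(\infty)-\epsilon',\qquad t_{i+1}\ge M(t_i)-\epsilon'\ \text{ for all }i,\qquad |\hat h-h(X)|^2\ge R(t_{\rm end})-\epsilon'. \tag{7}$$

Choose $D$ with $\mathrm P(A_D^c)\le\epsilon'/2$. Let $\kappa$ be given by Lemma 2 for tolerance $\epsilon'/2$ and $\bar\tau=D^2$. Take $\eta$ so small that $\eta^2\le\epsilon'/4$, and that $M(s^2)$ and $R(s^2)$ change by at most $\epsilon'/4$ when $s\in[0,D]$ changes by at most $\eta$. We also require $4(n+1)\le\eta^2m$, which holds for small $\alpha$ and large $m$.

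Consider $E=\{t_{i+1}<M(t_i)-\epsilon'\}$. The matrix $V_{i+1}$ is a function of $T_i$, so $E$ is determined by $(X,T_i)$. We apply Lemma 4 after stage $i$.

In the term indexed by $(c,s)$ we have $|\sqrt{t_i}-s|\le\eta$ and $\|\psi(X)\|\le D$. The vector $V_{i+1}^T\psi(X)$ is therefore within $\eta$ of a point $c'$ of a fixed net with at most $(1+2D/\eta)^n$ points. For that point,

$$\|\psi(X)-V_{i+1}c'\|^2\le t_{i+1}+\eta^2\le M(s^2)-\epsilon'/2.$$

For each fixed $c'$, under $Q_{c,s}$, the vector $V_{i+1}c'$ is a function of reduced data at level $s^2$ and independent randomness. By Lemma 2 the displayed event has $Q_{c,s}$-probability at most $e^{-\kappa m}$. Therefore

$$\mathrm P(E\cap A_D)\le2(1+2D/\eta)^{2n+1}e^{C\eta m-\kappa m}. \tag{8}$$

The failure of the last inequality in (7) is bounded in the same way. We use the final record, with $\hat h$ in place of $V_{i+1}c'$ and the second part of Lemma 2.

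For the first inequality in (7), the off-line matrix $V_0$ is a function of $(U,O)$, and so is independent of $X$. Lemma 2 at level $\infty$ and the net for $c'$ again give the bound (8).

There are at most $n+2$ events to exclude. Decrease $\eta$ until $C\eta\le\kappa/4$, and then choose $\alpha$ with $2\alpha\log(1+2D/\eta)\le\kappa/4$ and $\alpha\le\eta^2/8$. The sum of the bounds (8) tends to zero, which proves the claim.

For (i), $M$ and $R$ are continuous and nondecreasing. If $\epsilon'\le\epsilon$ is small enough, applying (7) $k$ times gives $R(t_{\rm end})\ge R(\tau_k)-\epsilon/2$, and the result follows.

For (ii), if $\tau_\circ=0$, use $t_{\rm end}\ge0$. Otherwise choose $\tau$ with $M(\tau)>\tau$ and $R(\tau)\ge R(\tau_\circ)-\epsilon/2$. Take $\epsilon'<\min\{\epsilon/2,\,M(\tau)-\tau\}$. Then (7) gives $t_0\ge\tau$. Moreover, $t_i\ge\tau$ implies

$$t_{i+1}\ge M(\tau)-\epsilon'\ge\tau.$$

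Thus $t_{\rm end}\ge\tau$, however many rounds are used, and the last inequality of (7) completes the proof. ■

**COROLLARY 1.** *Under the assumptions of Theorem 2, suppose that $\tau_\circ=\tau_*$, and let $\epsilon>0$. With $k$ and $L$ independent of $m$, Algorithm 1 has squared error at most $R(\tau_*)+\epsilon$ with probability tending to one. Every algorithm with $o(m)$ queries has squared error at least $R(\tau_*)-\epsilon$ with probability tending to one.*

**Proof:** Choose $k$ and then $L$ large in Theorem 1. Apply Theorem 2(ii) with arbitrarily small tolerance. ■

The order $m$ cannot be increased, since $m$ queries determine $O$.

### 3.6. The cost of exact sampling

Let $X^\dagger$ denote a draw from the accurate posterior, conditionally independent of $X$ given $(y,O)$. We say that an algorithm with output $\hat x$ *samples with accuracy $\epsilon$* if $X^\dagger$ can be chosen so that $\mathrm E\|B(\hat x)-B(X^\dagger)\|^2\le\epsilon^2$. An exact sampler has $\epsilon=0$.

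Put

$$\nu=\mathrm E\big\|B(X)-\mathrm E[B(X)\mid y,O]\big\|^2.$$

This is the expected trace, per datum, of the posterior error covariance that Approximation 3 of Cui et al. (2011) is designed to learn.

**THEOREM 3.** *Assume model (2) and Condition (a).*

*(i) For every $m$, an algorithm that samples with accuracy $\epsilon$ using at most $n$ queries satisfies*

$$\nu\le\sqrt{2K}\left(\sqrt{K(n+2)/m}+\epsilon\right).$$

*(ii) If Condition (b) also holds and $\tau_\circ>0$, there is $\alpha>0$ such that, for large $m$, no algorithm with at most $\alpha m$ queries samples with accuracy $\alpha$.*

**Proof:** Put $w=F^*(X)+e=y-B(X)$, so that $\mathrm E\|w\|^2\le2K$. Since $O$ has mean zero and is independent of $(X,e)$, we have $\mathrm E\langle B(X),y\rangle=\mathrm E\|B(X)\|^2$. The points $X$ and $X^\dagger$ are independent and identically distributed given $(y,O)$. Hence

$$\mathrm E\langle B(X^\dagger),w\rangle=\mathrm E\langle B(X),y\rangle-\mathrm E\langle B(X^\dagger),B(X)\rangle=\nu.$$

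Now consider a procedure that knows $(X,e)$ but not $O$. It queries $\psi(X)$, forms $y$, runs the algorithm, and finally queries $\psi(\hat x)$. Pad it to $\min(n+2,m)$ orthonormal queries, and let $P$ project onto the span of its answers.

By Lemma 1 this span is uniformly distributed and independent of $w$, so $\mathrm E\|Pw\|^2\le2K(n+2)/m$. The span contains $B(\hat x)$, so $\mathrm E\|(I-P)B(X^\dagger)\|^2\le\epsilon^2$. Applying the Cauchy–Schwarz inequality to both terms of

$$\nu=\mathrm E\langle B(X^\dagger),Pw\rangle+\mathrm E\langle(I-P)B(X^\dagger),w\rangle$$

proves (i).

For (ii), apply Theorem 2(ii) with $h=\psi/\sqrt m$, for which $R(\tau_\circ)=M(\tau_\circ)\ge\tau_\circ$. For small $\alpha$ it gives $\mathrm E\|B(\hat x)-B(X)\|^2\ge\tau_\circ/4$. By the triangle inequality, a sampler of accuracy $\alpha$ must then satisfy

$$\sqrt{\tau_\circ}/2\le\alpha+\sqrt{2\nu}.$$

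By (i), the right side is arbitrarily small when $\alpha$ is small and $m$ is large. This is a contradiction. ■

## 4. Applications

### 4.1. Models that satisfy the conditions

Call a probability measure on $\mathbb R^d$ *$K$-concentrated* if every function $f$ with Euclidean Lipschitz constant $\ell$ satisfies $\mathrm Ee^{f-\mathrm Ef}\le e^{K\ell^2/2}$. A density $e^{-W}$ with $\nabla^2W\succeq I/K$ has this property, by the Bakry–Émery criterion and Herbst's argument (Ledoux, 2001).

**PROPOSITION 1.** *Assume Condition (a). In each of the following cases Condition (b) holds, with $M$ and $R$ the limits of the expected posterior variances of $\psi/\sqrt m$ and $h$ in the reduced problem.*

*(i) $\mathcal X=\mathbb R^d$, with $d$ depending arbitrarily on $m$. The maps $F^*$, $\psi$ and $\sqrt m\,h$ are $K$-Lipschitz for the Euclidean norms, and $\mathrm E|h(X)|^2\le K$. The prior and all measures $\pi^*(\cdot\mid z,\tau)$ are $K$-concentrated. In this case the assertion holds along a subsequence of any sequence of such problems.*

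*(ii) $X=(X_1,\dots,X_m)$ has independent components with an arbitrary fixed law, and $\Sigma_e=\sigma^2I$. The $i$th components of $F^*$, $\psi$ and $\sqrt m\,h$ are fixed functions of $X_i$, the last two bounded.*

Case (i) includes every uniformly log-concave prior with an affine ROM and a nonlinear Lipschitz error, subject to the stated bounds. Case (ii) allows discrete priors and discontinuous nonlinear ROMs.

**Proof:** We treat $\psi$; the argument for $h$ is the same. Write $M_m(\tau)=\mathrm E\|\psi(X)-\mathrm E[\psi(X)\mid Y_\tau]\|^2$. Constants here may depend on $\bar\tau$.

In case (i), $f=\|\psi(X)-\psi(X')\|$ is $K/\sqrt m$-Lipschitz in each argument. Given $Y_\tau=z$, it is therefore sub-Gaussian about its mean $\bar f(z)$, with variance proxy $C/m$. Differentiating the posterior gives

$$\nabla\bar f(z)=\Gamma_\tau^{-1}\mathrm{Cov}\big(F^*(X)+F^*(X'),\,f\mid Y_\tau=z\big).$$

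Under a $K$-concentrated measure, a 1-Lipschitz function has variance at most $K$. The Cauchy–Schwarz inequality thus gives $|\nabla\bar f|\le C/\sqrt m$.

It follows that $\bar f(F^*(X)+Z)$ is sub-Gaussian with proxy $C/m$, and hence so is $f$. Since $\mathrm Ef^2=2M_m(\tau)$, this proves the required concentration about $2M_m(\tau)$. At level $\infty$ only the first step is needed.

For $\tau<\tau'$, construct $Y_{\tau'}$ by adding independent noise to $Y_\tau$. Under a $K$-concentrated measure, a change of measure with relative entropy $H$ shifts the mean of a 1-Lipschitz function by at most $\sqrt{2KH}$. Apply this to linear functionals of $\psi$. With $I$ denoting mutual information,

$$0\le M_m(\tau')-M_m(\tau)=\mathrm E\big\|\mathrm E[\psi\mid Y_\tau]-\mathrm E[\psi\mid Y_{\tau'}]\big\|^2\le\frac Cm\,I(X;Y_\tau\mid Y_{\tau'}).$$

Adding independent noise does not decrease differential entropy, so

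$$I(X;Y_\tau\mid Y_{\tau'})\le\tfrac12\log\frac{\det\Gamma_{\tau'}}{\det\Gamma_\tau}\le\frac{m(\tau'-\tau)}{2\sigma^2}.$$

The functions $M_m$ are therefore bounded, monotone and uniformly Lipschitz. A subsequence converges locally uniformly, and also at $\infty$.

In case (ii) the reduced posterior is a product measure. The squared distances in Condition (b) are averages of $m$ bounded, independent, identically distributed terms, and Hoeffding's inequality applies. The function $M_m$ does not depend on $m$. Its continuity follows from the same information bound for one coordinate, together with Pinsker's inequality. ■

### 4.2. How crude the reduced model may be

Let $\Sigma_e=\sigma^2I$ and $\psi=\delta\psi_1$, where $\delta$ measures the size of the error. Suppose that Conditions (a) and (b) hold for every $\sigma>0$. The reduced problem depends only on the total variance $s=\sigma^2+\tau$, so we may write $M(\tau)=\delta^2M_1(s)$ and $R(\tau)=R_1(s)$. Define

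$$\delta_c^2=\inf_{s>0}\frac{s}{M_1(s)}. \tag{9}$$

**COROLLARY 2.** *In this setting, take $m\to\infty$ with $\sigma$ and $\delta$ fixed.*

*(i) If $\delta<\delta_c$, Algorithm 1 attains squared error at most*

$$R_1\!\left(\frac{\sigma^2}{1-\delta^2/\delta_c^2}\right)$$

*up to any given tolerance, with a number of runs independent of $m$.*

*(ii) If $\delta>\delta_c$, there is $s_0>0$, independent of $\sigma$, such that for all $\sigma^2\le s_0$ every algorithm with $o(m)$ queries has asymptotic squared error at least $R_1(s_0)$.*

**Proof:** In case (i), $s=\sigma^2+\tau_*$ satisfies $s=\sigma^2+\delta^2M_1(s)\le\sigma^2+(\delta/\delta_c)^2s$. Apply Theorem 1.

In case (ii), choose $s_0$ with $\delta^2M_1(s_0)>s_0$. Then $M(s_0-\sigma^2)>s_0-\sigma^2$, so $\sigma^2+\tau_\circ\ge s_0$. Apply Theorem 2(ii). ■

Below the threshold, model reduction costs at most a constant factor in noise variance. Above it, there is a floor on the effective noise that more precise measurements cannot remove.

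With batch size $L$, Theorem 1 replaces $\delta^2$ by $(1+1/L)\delta^2$. The threshold for Algorithm 1 with a single-point correction is therefore $\delta_c/\sqrt2$, and averaging over the approximate posterior recovers the missing factor.

### 4.3. Two examples

First take $X\sim N(0,I_m)$, $F^*(x)=x$, $\psi(x)=\delta x$ and $h(x)=x/\sqrt m$. Then $M_1(s)=R_1(s)=s/(1+s)$ and $\delta_c=1$. The function $M$ is concave with $M(0)>0$, so $\tau_\circ=\tau_*$.

The optimal squared error with $o(m)$ runs is $s/(1+s)$, where $s$ is the positive root of

$$s^2+(1-\sigma^2-\delta^2)s-\sigma^2=0.$$

As $\sigma\to0$ this error tends to $\max(0,1-\delta^{-2})$. The best off-line method has limiting error $\delta^2/(1+\delta^2)$, so adaptation is essential even for a good ROM.

For $\delta>1$, the singular values of $I+\delta O$ lie in $[\delta-1,\delta+1]$. The accurate posterior thus has variance at most $\sigma^2/(\delta-1)^2$ per coordinate. With an adjoint, conjugate gradients would find its mean to any fixed accuracy in a number of solves independent of $m$. The floor $1-\delta^{-2}$ is therefore the exact small-noise price of having no adjoint.

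Next let the components of $X$ be independent random signs, as in a model with two rock types, and keep the same maps. Here $M_1(s)$ is bounded, and is exponentially small in $1/s$ as $s\to0$. The infimum in (9) is consequently attained at some $s_c>0$.

For $\delta<\delta_c$, the attainable error tends to zero with $\sigma$. For every $\delta>\delta_c$, it is at least $M_1(s_c)>0$ whenever $\sigma^2\le s_c$. In the small-noise limit the optimal error therefore jumps at the threshold.

## 5. Discussion

For randomly oriented errors that satisfy our conditions, treating the model reduction error as independent Gaussian noise loses nothing in asymptotic squared error, unless one can afford a number of runs proportional to the number of data. Outside the tangency case, the runs serve only to learn the mean of the error over the current approximate posterior, and its remaining variance. The recursion (1) then predicts the optimal accuracy.

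The results have several limits.

- They average over the orientation of the error, the parameter and the noise. We do not claim that the errors of a particular simulator are randomly oriented. Errors that are spatially local, or aligned with the ROM, may offer structure that other methods can exploit.
- Some condition like (b) is necessary. If $\psi$ takes values in a subspace of fixed dimension, a bounded number of queries determines $F$.
- Theorem 1 concerns the batch algorithm and exact draws from the reduced posterior. The adaptive delayed acceptance chain of Cui et al. (2011) is covered by the lower bounds of Theorems 2 and 3, but not by Theorem 1.
- The optimality is at leading order for quantities satisfying Condition (b). It does not exclude gains for a few selected coordinates.

Two cases remain open: the tangency case $\tau_\circ<\tau_*$, and the exact optimal error when the number of runs is a fixed positive fraction of $m$.
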